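# Straight Steps: Lower Bounds for Stable Velocity Sampling from the Variance Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Sampling (StableVS) takes long straight steps where the flow matching target has low variance. We determine how accurate such steps can be. We assume independent Gaussian noise, the exact velocity field, and data with a finite second moment. We measure the squared error of one step from the exact trajectory, relative to the noise level, and integrate it over the logarithm of that level.

For every data distribution, the error of stepping straight to the data lies between $1/2$ and $10$ times a *projection defect*, which measures how far the normalized target covariance is from an orthogonal projection. The constant $1/2$ is optimal, and a similar equivalence holds for short steps. We deduce that the error of stepping to the data is at least $1/36$ of the total variation of the normalized variance curve, in every dimension.

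We then find the best lower bound that the curve can give. For each variance curve of finite area, we construct finite datasets of growing dimension that reproduce the curve after rescaling and attain this bound up to a universal constant. Other datasets with the same limiting curve have error at least its area, which can be larger by any factor.

## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) produces samples by integrating a velocity field, so its cost depends on how much the trajectories bend. Yang et al. (2026) connect this bending to the variance $\mathcal V_{\rm CFM}(t)$ of the training target. They observe a *low-variance regime* near the data, separated by a split point $\xi$ from a *high-variance regime*. In the first regime they treat the posterior as a point mass, which makes the trajectories straight and yields the sampler StableVS.

Their argument does not say what happens when the variance is not negligible. Can a straight step cross the split point? Does high variance force an error? How much does a measured variance curve reveal about the sampler? The sharp bounds known for the local error are worst cases over all data distributions (Gao and Jiao, 2026). The closest lower bound for a given distribution concerns the instantaneous acceleration and weakens with the ambient dimension (Liu, Olszewski and Xu, 2026).

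In this work, we prove dimension-free bounds for steps of finite length. They hold for the exact velocity field of every distribution with a finite second moment. Integrated over noise levels, the one-step error is equivalent to an explicit statistic of the target covariance (Sec. 3.1). Every rise and fall of the variance curve must be paid for in this error (Sec. 3.2), and a jump of the curve forces a corner in the trajectories (Sec. 3.3).

We complement these bounds with examples built from channel codes (Sec. 4). For every curve of finite area, they show that our bound is optimal up to a constant in the high-dimensional limit. They also show that straight steps can be accurate over an arbitrarily long range of high variance.

## 2 Variance Analysis of a Straight Step

Standard identities and questions of regularity are deferred to Appendix A.

**Flow Matching in Logarithmic Time.** Throughout, $x_0\sim q$ has a finite second moment on $\mathbb R^d$, the noise $\varepsilon\sim\mathcal N(0,I)$ is independent of it, and $x_t=\alpha_tx_0+\sigma_t\varepsilon$. We assume that $u=\log(\sigma_t/\alpha_t)$ is an increasing diffeomorphism from $(0,1)$ onto $\mathbb R$, and we use $u$ as time.

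Let $\rho_u$ be the density of $y=x_t/\sigma_t=e^{-u}x_0+\varepsilon$. By Tweedie's formulas,
$$
z_u(y):=\mathbb E[\varepsilon\mid y]=-\nabla\log\rho_u(y),\qquad C_u(y):=\operatorname{Cov}(\varepsilon\mid y)=I-\nabla z_u(y).
$$
The probability flow ODE becomes
$$
\dot Y_u=z_u(Y_u)-Y_u,\qquad Y_u\sim\rho_u. \tag{1}
$$
We write $z_u$ and $C_u$ for the values along this trajectory, and a dot for the derivative along it. The rescaled trajectory $X_u=e^uY_u$ satisfies $\dot X_u=e^uz_u$. Since $\mathbb E|z_u|^2\le d$, it converges in $L^2$ to the generated sample $X_{-\infty}\sim q$.

**Variance of CFM.** The conditional velocity is $(\alpha_t'/\alpha_t)x_t+\sigma_tu'(t)\varepsilon$. Thus $C_u$ is the normalized covariance of the training target, and
$$
\mathcal V_{\rm CFM}(t)=(\sigma_tu'(t))^2\,k(u),\qquad k(u):=\mathbb E\operatorname{Tr}C_u .
$$
We call $k$ the *variance curve*. For the linear interpolant, $k=(1-t)^2\mathcal V_{\rm CFM}(t)$. It satisfies $k(u)\le\min\{d,e^{-2u}\mathbb E|x_0|^2\}$, and by Lemma A.1 it determines
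$$
j(u):=\mathbb E\operatorname{Tr}C_u^2=k(u)+\tfrac12k'(u). \tag{2}
$$

**Error of StableVS.** Deterministic StableVS is the DDIM update (Song et al., 2021). It freezes $z_u$ and moves from time $u$ to $u-h$ by
$$
\widehat X=X_u-(e^u-e^{u-h})z_u .
$$
Its error in units of the noise level, and the integrated squared error, are
$$
e_h(u):=e^{-u}(X_{u-h}-\widehat X)=\int_0^he^{-r}(z_u-z_{u-r})\,dr,\qquad \mathcal R_h:=\int_{\mathbb R}\mathbb E|e_h(u)|^2\,du. \tag{3}
$$
The case $h=\infty$ is one step to the data. It compares the posterior mean $\widehat X$ with the sample that the exact flow generates from the same state.

This leaves two questions. (1) Which property of the data determines $\mathcal R_h$? (2) How much of it can be read from $k$?

## 3 Variance-Driven Limits on Sampling

### 3.1 The Projection Defect

For $0<h\le1$, define
$$
g_h(c)=\frac{c(1-c)^2}{1+hc},\qquad \beta_h(u)=\mathbb E\operatorname{Tr}g_h(C_u),\qquad \mathcal B_h=\int_{\mathbb R}\beta_h(u)\,du .
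$$
The *projection defect* $\beta_h(u)$ vanishes exactly when $C_u$ is almost surely an orthogonal projection. It is a statistic of one noise level and involves no ODE. In the statements below, integrals may be infinite.

**Theorem 3.1.** *For every $q$ with a finite second moment,*
$$
\tfrac12\,\mathcal B_1\le\mathcal R_\infty\le10\,\mathcal B_1, \tag{4}
$$
*and the constant $\frac12$ cannot be increased. Moreover, for every $b\in\mathbb R$, with $\eta(b)=\mathbb E\operatorname{Tr}|C_b^2-C_b|$,*
$$
\frac12\int_{-\infty}^b\beta_1-\frac{\eta(b)}4\ \le\ \int_{-\infty}^b\mathbb E|e_\infty|^2+\frac12\mathbb E|e_\infty(b)|^2\ \le\ 10\int_{-\infty}^b\beta_1+\eta(b). \tag{5}
$$

Placing $b$ at the split point gives a statement about $[0,\xi]$ alone. The low-variance picture of Yang et al. is the case $C_u\approx0$. By (5), a projection of any rank does equally well, although its variance equals its rank.

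**Theorem 3.2.** *For every $q$ with a finite second moment and every $0<h\le1$,*
$$
\tfrac1{134}\,h^4\mathcal B_h\le\mathcal R_h\le43\,h^4\mathcal B_h .
$$

No small-step limit is taken here. An eigenvalue $c$ of $C_u$ contributes about $h^4c(1-c)^2$ when $c\le1/h$, and about $h^3c^2$ when $c\gg1/h$. Proofs are given in Appendices B.1 and B.2.

### 3.2 A Lower Bound from the Variance Curve

Write $\operatorname{TV}$ for total variation on $\mathbb R$. With $j=k+k'/2$, define
$$
\Lambda(k):=\inf_{0\le\psi\le j}\Big\{\int_{\mathbb R}(j-\psi)\,du+\operatorname{TV}(\psi)\Big\}, \tag{6}
$$
where $\psi$ ranges over functions of bounded variation. One may think of $\psi$ as the number of eigenvalues of $C_u$ near $1$. These cost nothing while they persist, but creating or removing them has a cost. The rest of $j$ is charged at all times.

**Theorem 3.3.** *For every $q$ with a finite second moment,*
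$$
\mathcal R_\infty\ge\tfrac1{36}\operatorname{TV}(k),\qquad \mathcal R_\infty\ge\tfrac1{102}\Lambda(k).
$$
*For $0<h\le1$, the same bounds hold for $\mathcal R_h/h^4$ with other universal constants.*

Since $k(+\infty)=0$, we have $\operatorname{TV}(k)\ge\sup k$. For the linear interpolant, therefore,
$$
\mathcal R_\infty\ge\tfrac1{36}\sup_t\,(1-t)^2\,\mathcal V_{\rm CFM}(t).
$$
Making the curve change slowly does not avoid this cost. The proof is in Appendix B.3.

### 3.3 Crossing the Split Point

Theorem 3.3 does not locate the error. The next bound concerns a single interval, on which StableVS treats $z$ as constant.

**Theorem 3.4.** *Let $q$ have a finite second moment and not be a point mass. For $a<b$, put $U=\int_a^bk$ and $V=\int_a^b\sqrt j$. Then*
$$
\int_a^be^{v-b}\,\mathbb E|z_v-z_a|^2\,dv\ \ge\ \frac{2U^2}{V^2}\big(1-e^{-V^2/U}\big)-\int_a^be^{v-b}\big(k(a)+k(v)\big)\,dv. \tag{7}
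$$
*Isotropic Gaussian data give equality for all $a<b$.*

**Corollary 3.5.** *Let $q_n$ have finite second moments and variance curves $k_n$, with $k_n/n\to\kappa$ in $L^1_{\rm loc}$. Suppose that $\kappa$ jumps by $\Delta>0$ at $u_0$. Then, for every neighborhood $W$ of $u_0$, the flows of $q_n$ satisfy*
$$
\liminf_{n\to\infty}\ \frac1n\sup_{u,v\in W}\mathbb E|z_u-z_v|^2\ge\Delta .
$$

A sharp split point is therefore a corner of the trajectories, whose squared size is at least the jump in variance. Proofs are given in Appendix B.4.

## 4 Examples

We now test the bounds against explicit distributions, with three questions in mind.

1. How good are the constants?
2. Can straight steps be accurate while the variance is high?
3. Can the variance curve give a better bound than $\Lambda$?

### 4.1 Gaussians and Codes

**Gaussian Data.** For $q=\mathcal N(0,1)$ we have $C_u=c=(1+e^{2u})^{-1}$, $X_{-\infty}=\sqrt c\,X_u$ and $\widehat X=cX_u$. Substituting $|du|=dc/(2c(1-c))$ gives
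$$
\mathcal R_\infty=\int_0^1\frac{dc}{2(1+\sqrt c)^2}=\log2-\tfrac12=\int_0^1\frac{1-c}{2(1+c)}\,dc=\mathcal B_1,\qquad \operatorname{TV}(k)=1 .
$$
So the constant $10$ in (4) cannot be lowered below $1$, and the constant $1/36$ in Theorem 3.3 cannot be raised above $0.194$.

**A Code Hidden in a Random Block.** For $a\le b$, let
$$
c_b(u)=\frac1{1+e^{2(u-b)}},\qquad p_{a,b}(u)=c_b(u)\mathbf 1_{\{a\le u<b\}}+e^{-2(u-b)}\mathbf 1_{\{u\ge b\}} .
$$
This curve vanishes up to a split point $a$, stays above $1/2$ until $b$, and then decays.

**Proposition 4.1.** *For all $a\le b$, there are finitely supported $q_n$, in growing dimension, such that $k_n/n\to p_{a,b}$ in $L^1(\mathbb R)$ and*
$$
\limsup_n\frac{\mathcal B_1(q_n)}n\le1+\int_a^b(1-c_b)\le1+\tfrac12\log2 .
$$
*If $a=b$, then also $\liminf_n\mathcal R_\infty(q_n)/n\ge\frac12=\int p_{b,b}$.*

The case $a=b$ shows that $\frac12$ is optimal in (4). When $b-a$ is large, the variance is of order $n$ throughout a long interval, yet $\limsup\mathcal R_\infty/n\le13.5$ whatever its length. The proof is in Appendix B.5.

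### 4.2 Optimality for Every Curve of Finite Area

Let $\mathcal A(k)=\int k$. For a finite dataset, this area is its Shannon entropy (Guo et al., 2005). When the area is finite, $\int j=\int k$, so the choice $\psi=0$ gives $\Lambda\le\mathcal A$.

**Theorem 4.2.** *Let $k$ be the variance curve of a distribution with a finite second moment, and assume $\mathcal A(k)<\infty$. Say that a sequence $q_n$ of such distributions, in arbitrary dimensions, reproduces $k$ if $k_n/n\to k$ in $L^1(\mathbb R)$.*

*(a) Every sequence that reproduces $k$ has $\liminf_n\mathcal R_\infty(q_n)/n\ge\Lambda(k)/102$.*

*(b) Some finitely supported sequence reproduces $k$ and has $\limsup_n\mathcal R_\infty(q_n)/n\le27\,\Lambda(k)$.*

*(c) Some finitely supported sequence reproduces $k$ and has $\liminf_n\mathcal R_\infty(q_n)/n\ge\mathcal A(k)$.*

In this limit, the smallest error compatible with a curve is thus $\Theta(\Lambda(k))$. The ratio $\mathcal A/\Lambda$ is unbounded, by Proposition 4.1 and Theorem 3.3. Hence the limiting curve does not determine the error to within any constant factor. The proof is in Appendix B.6.

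## 5 Related Works

**Variance and Straightness.** Our questions come from Yang et al. (2026). The expression of the acceleration as a divergence of the target covariance is known (Tsimpos and Marzouk, 2025; Khan, 2026). Testing it against the position gives the virial bound of Liu, Olszewski and Xu (2026). In our coordinates this reads $\mathbb E|\dot z_u|^2\ge k(u)^2/\mathbb E|Y_u|^2$, where $\mathbb E|Y_u|^2\ge d$. Our lower bounds have no such denominator. They also cover finite steps, over which accelerations could cancel.

The view of a denoiser as an approximate projection appears in Mohan et al. (2020) and Permenter and Yuan (2024). Theorems 3.1 and 3.2 show that an integrated form of this property is both necessary and sufficient for a small integrated error.

**Discretization Error.** Brosse and Dalalyan (2026) bound the local DDIM error uniformly over data distributions, and Gao and Jiao (2026) find its sharp worst-case dependence on dimension. We determine the integrated error of each distribution up to universal constants. For stochastic samplers, the error in path-space relative entropy is a functional of the MMSE curve (Reeves and Pfister, 2025; see also Wainwright, 2026). Theorem 4.2 shows that the deterministic error behaves differently.

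**Tools.** The covariance evolution in Lemma A.1 is a form of stochastic localization (Eldan, 2013), and part (c) of that lemma comes from Bochner's formula. Controlling the Jacobian along the heat flow goes back to Kim and Milman (2012). The MMSE curves of good codes and of superposition codes are known (Peleg et al., 2007; Bustin and Shamai, 2013), and our computation of $k_n$ is an argument of the same kind. Xun and Price (2026) and Gao and Jiao (2026) use codebooks as hard instances for diffusion sampling.

## 6 Conclusion

We showed that the integrated one-step error of StableVS is governed by the distance of the normalized target covariance from a projection. The variance curve forces an error of order $\Lambda(k)$. For curves of finite area, it forces no more in the high-dimensional limit.

These results compare one step with the exact trajectory of the exact field. They do not address learned fields, the accumulation of errors over several steps, or distances between output distributions. Apart from the constant $\frac12$ in (4) and the bound (7), we do not claim that our constants are sharp.

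## A Preliminaries

Matrix norms and inner products are Frobenius unless marked otherwise.

**Regularity.** The spatial derivatives of $C_u$ are, up to sign, conditional cumulants of $\varepsilon$. In particular, $\partial_lC_{im}$ is symmetric in its three indices. By Jensen's inequality, $z_u$, $C_u$ and their spatial derivatives have moments of every order, bounded uniformly in $u$. These bounds depend on $d$, and we use them only to justify limits.

The ODE (1) defines a global flow of diffeomorphisms that transports the densities $\rho_u$ (see Brosse and Dalalyan, 2026, Sec. 2). Let $K_{u,v}$ be the Jacobian of $Y_u\mapsto Y_v$. The vector field in (1) has Jacobian $-C\preceq0$, so
$$
\partial_vK_{u,v}=-C_vK_{u,v},\qquad \partial_uK_{u,v}=K_{u,v}C_u,\qquad \|K_{u,v}\|_{\rm op}\le1\quad(u\le v). \tag{8}
$$

**Integration by Parts.** For a matrix field $M$, put $(\delta M)_i=\sum_l(M_{il}z_l-\partial_lM_{il})$. Under $\rho_u$,
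$$
\mathbb E\langle w,\delta M\rangle=\mathbb E\langle\nabla w,M\rangle. \tag{9}
$$
A cutoff argument proves this for locally Lipschitz $w,M$ with $w,\nabla w\in L^2$ and $M,\nabla M\in L^4$.

**Lemma A.1.**

*(a) $\dot z=\delta C$.*

*(b) Let $F$ have a Lipschitz derivative $f$ on $[0,\infty)$, and put $D_f=\mathbb E\sum_l\langle\partial_lf(C),\partial_lC\rangle$. Then $\mathbb E\operatorname{Tr}F(C_u)$ is locally absolutely continuous, and*
$$
\frac d{du}\mathbb E\operatorname{Tr}F(C)=2\,\mathbb E\operatorname{Tr}\big[f(C)(C^2-C)\big]-D_f .
$$

*(c) If $M$ is symmetric and locally Lipschitz, with $M,\nabla M\in L^4$, then*
$$
\mathbb E|\delta M|^2\le\mathbb E\|\nabla M\|^2+\mathbb E\operatorname{Tr}[M^2(I-C)].
$$

*Proof.* (a) The continuity equation for (1) gives $\partial_u\log\rho=|z|^2+\operatorname{Tr}C-y\cdot z$. Hence
$$
\partial_uz=z+(I-C)(y-2z)-\nabla\operatorname{Tr}C .
$$
Adding the transport term $(I-C)(z-y)$ gives $\dot z=Cz-\nabla\operatorname{Tr}C=\delta C$.

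(b) Differentiate (a) in $y$. The left side gives $-\dot C-(I-C)C$, and the right side gives $(z\cdot\nabla)C+C(I-C)-\Delta C$. Thus
$$
\dot C=\Delta C-(z\cdot\nabla)C+2(C^2-C).
$$
Pair this with $f(C)$ and use (9). The choice $F(c)=c$ gives (2).

(c) For a smooth row $m$ of $M$, we have $\partial_l(\delta m)=\delta(\partial_lm)+((I-C)m)_l$. Two applications of (9) give
$$
\mathbb E(\delta m)^2=\mathbb E\sum_{i,l}\partial_im_l\,\partial_lm_i+\mathbb E\,m^\top(I-C)m .
$$
The first sum is at most $\|\nabla m\|^2$. Sum over the rows. Cutoff and mollification extend the inequality to the stated class. ∎

## B Proofs

### B.1 Proof of the Two-Sided Bound (Theorem 3.1)

Fix $\lambda\ge1$, and write $g=g_{1/\lambda}$ and $\beta=\beta_{1/\lambda}$. Define
$$
\bar e_u=z_u-\lambda\int_0^\infty e^{-\lambda r}z_{u-r}\,dr .
$$
Then $\dot{\bar e}=\dot z-\lambda\bar e$ and $\mathbb E|\bar e_u|^2\le4d$. For $\lambda=1$ we have $\bar e=e_\infty$, so (4) and (5) are special cases of the next proposition. The optimality of $\frac12$ follows from Proposition 4.1.

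**Proposition B.1.** *Let $Q_*=\lambda\int_{-\infty}^b\mathbb E|\bar e|^2+\frac12\mathbb E|\bar e_b|^2$. Then*
$$
\frac12\int_{-\infty}^b\beta-\frac{\eta(b)}4\le\lambda Q_*\le10\int_{-\infty}^b\beta+\eta(b),
$$
*and*
$$
\tfrac12\mathcal B_{1/\lambda}\le\lambda^2\int_{\mathbb R}\mathbb E|\bar e|^2\le10\,\mathcal B_{1/\lambda}. \tag{10}
$$

*Proof.* **Step 1: Reversing the filter.** The error $\bar e_u$ depends on lower noise levels, and the flow may expand in that direction. We replace it by a quantity that depends only on higher noise levels. For $a<b$, set
$$
w_u=\int_u^be^{-\lambda(v-u)}\dot z_v\,dv,\qquad Q=\int_a^b\mathbb E\langle w_u,\dot z_u\rangle\,du .
$$
Since $\dot z=\lambda w-\dot w$ and $w_b=0$,
$$
Q\ge\lambda\int_a^b\mathbb E|w|^2. \tag{11}
$$
By Fubini's theorem, $Q=\int_a^b\mathbb E\langle\tilde e,\dot z\rangle$, where
$$
\tilde e_u=\int_a^ue^{-\lambda(u-v)}\dot z_v\,dv=\bar e_u-e^{-\lambda(u-a)}\bar e_a .
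$$
Substituting $\dot z=\dot{\tilde e}+\lambda\tilde e$ gives $Q=\lambda\int_a^b\mathbb E|\tilde e|^2+\frac12\mathbb E|\tilde e_b|^2$. The triangle inequality for this norm yields
$$
\Big|\sqrt Q-\Big(\lambda\int_a^b\mathbb E|\bar e|^2+\tfrac12\mathbb E|\bar e_b|^2\Big)^{1/2}\Big|\le\big(\tfrac12\mathbb E|\bar e_a|^2\big)^{1/2}. \tag{12}
$$

**Step 2: An exact identity.** Regard $w_u$ as a function of $Y_u$, and put $P_u=C_u-\nabla w_u$. Integrating by parts in $v$ and then differentiating in $Y_u$ gives
$$
I-P_u=e^{-\lambda(b-u)}(I-C_b)K_{u,b}+\lambda\int_u^be^{-\lambda(v-u)}(I-C_v)K_{u,v}\,dv .
$$
By (8), the moments of $P_u$ are bounded uniformly in $u\le b$, and
$$
\dot P=P(\lambda+C)-(\lambda+1)C,\qquad P_b=C_b .
$$
The matrix $P$ need not be symmetric. Define
$$
P^*=(\lambda+1)C(\lambda+C)^{-1},\qquad \gamma(u)=\mathbb E\operatorname{Tr}\big[(P-P^*)(\lambda+C)(P-P^*)^\top\big]\ge0 .
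$$
Expanding $\gamma$ and using the equation for $\dot P$, we get
$$
\gamma-\tfrac12\tfrac d{du}\mathbb E\|P\|^2=(\lambda+1)\,\mathbb E\operatorname{Tr}[(P^*-P)C].
$$
A scalar computation gives
$$
C-P^*=C(C-I)(\lambda+C)^{-1},\qquad(\lambda+1)(C-P^*)C=g(C)+C^2-C .
$$
By (9) and Lemma A.1(a), $\mathbb E\langle w,\dot z\rangle=\mathbb E\operatorname{Tr}[(C-P)C]$. Combine these facts with (2) and integrate. With $B=\int_a^b\beta$ and $\Gamma=\int_a^b\gamma$,
$$
(\lambda+1)Q=B+\Gamma+\tfrac12\Big[k-\mathbb E\|P\|^2\Big]_a^b. \tag{13}
$$
Put $\zeta(a)=\big|k(a)-\mathbb E\|P_a\|^2\big|$. At $b$, the bracket has absolute value at most $\eta(b)$. Since $\lambda+1\le2\lambda$,
$$
B+\Gamma\le2\lambda Q+\tfrac12\big(\eta(b)+\zeta(a)\big). \tag{14}
$$

**Step 3: The upper bound.** Split $C=S+H$ spectrally, with $S=\min(C,2\lambda)$ and $H=(C-2\lambda)_+$. We claim that
$$
(C^2-C-H^2)(C-I)\preceq4g(C),\qquad \lambda(C-P^*)H\preceq g(C),\qquad 8\lambda^2H^2(\lambda+C)^{-1}\preceq g(C). \tag{15}
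$$
It suffices to check each eigenvalue $c=\lambda x$. If $x\le2$, the three left sides are $(1+x)g(c)$, $0$ and $0$. If $x>2$, the three inequalities follow respectively from:

- $c^2-c-(c-2\lambda)^2\le c(c-1)\big(1-(1-2/x)^2\big)\le4c(c-1)/(1+x)$;
- $c-2\lambda\le c-1$;
- $8\lambda(c-2\lambda)^2=8\lambda^3(x-2)^2\le\lambda^3x^2(x-2)\le\lambda^3x(x-1)^2\le c(c-1)^2$.

The map $C\mapsto S$ is the Frobenius projection onto the convex set $\{M\preceq2\lambda I\}$. It is therefore firmly nonexpansive, so $\|\partial_lS\|^2\le\langle\partial_lS,\partial_lC\rangle$ almost everywhere.

Apply Lemma A.1(b) to $F(c)=\frac12\big(c^2-c-(c-2\lambda)_+^2\big)$. Here $f(C)=S-\frac12I$ and $|F(c)|\le\frac12|c^2-c|$. Together with Lemma A.1(c), this gives
$$
\begin{aligned}
\int_a^b\mathbb E|\delta S|^2&\le\int_a^b\Big(D_f+\mathbb E\operatorname{Tr}[S^2(I-C)]\Big)\\
&=\int_a^b\mathbb E\operatorname{Tr}\big[(C^2-C-H^2)(C-I)\big]-\big[\mathbb E\operatorname{Tr}F(C)\big]_a^b\\
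&\le4B+\tfrac12\big(\eta(a)+\eta(b)\big).
\end{aligned}
$$
Now apply (9) to the part $H$ only:
$$
\mathbb E\langle w,\dot z\rangle=\mathbb E\langle w,\delta S\rangle+\mathbb E\operatorname{Tr}[(C-P^*)H]+\mathbb E\operatorname{Tr}[(P^*-P)H].
$$
Multiply by $2\lambda$. By Young's inequality and (15), the three terms are at most
$$
\lambda^2\mathbb E|w|^2+\mathbb E|\delta S|^2,\qquad 2\beta,\qquad \gamma/8+\beta .
$$
Integrating and using (11) gives $\lambda Q\le7B+\Gamma/8+\frac12(\eta(a)+\eta(b))$. Bounding $\Gamma$ by (14) and absorbing $\lambda Q/4$ gives
$$
\lambda Q\le10B+\eta(b)+\eta(a)+\zeta(a). \tag{16}
$$

**Step 4: The endpoints.** The quantities $\eta(a)$, $\zeta(a)$ and $\mathbb E|\bar e_a|^2$ are bounded in $a$. By (12), (14) and (16), $Q_*$ and $\int_{-\infty}^b\beta$ are therefore both finite or both infinite.

Suppose they are finite. The function $\gamma$ does not depend on $a$, so (14) shows that it is integrable on $(-\infty,b]$. Choose a sequence $a\to-\infty$ along which $\beta(a)+\gamma(a)+\mathbb E|\bar e_a|^2\to0$. By Cauchy–Schwarz, $\eta^2\le\beta\,(k+j)$, so $\eta(a)\to0$. Moreover, $\mathbb E\|P-P^*\|^2\le\gamma$, and
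$$
\Big|\frac{(\lambda+1)^2c^2}{(\lambda+c)^2}-c\Big|=|c^2-c|\,\frac{|\lambda^2-c|}{(\lambda+c)^2}\le|c^2-c| .
$$
Hence $\zeta(a)\to0$. Passing to the limit in (12), (14) and (16) proves the first claim.

Finally, let $b\to\infty$. The boundary terms are bounded, so $\mathcal B_{1/\lambda}$ and $\int\mathbb E|\bar e|^2$ are finite together. If they are finite, take $b$ along a sequence with $\beta(b)+\mathbb E|\bar e_b|^2\to0$. This proves (10). ∎

### B.2 Proof of the Bound for Short Steps (Theorem 3.2)

Take $\lambda=1/h$. Both $e_h$ and $\bar e$ are convolutions of the $L^2$-valued curve $z$ with finite measures that have finite first moments. At frequency $\omega$, with $x=h\omega$, their Fourier multipliers are
$$
m_1=h\int_0^1e^{-hs}(1-e^{-ixs})\,ds,\qquad m_2=\frac{ix}{1+ix}.
$$
We have $|m_1|\le h\min\{|x|/2,2\}$. For a lower bound, we use two cases.

- If $|x|\le2$, then $|\operatorname{Im}m_1|\ge he^{-1}(1-\cos x)/|x|\ge h|x|/(3e)$.
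- If $|x|\ge2$, then $\operatorname{Re}m_1\ge he^{-1}(1-\sin x/x)\ge h/(2e)$.

Therefore
$$
\frac{h^2}{9e^2}|m_2|^2\le|m_1|^2\le\frac{17h^2}4|m_2|^2 .
$$
Apply Plancherel's theorem to $\chi_nz$, where $\chi_n(u)=(1-|u|/n)_+$. For either measure $\mu$,
$$
\|\mu*(\chi_nz)-\chi_n(\mu*z)\|_{L^2(du\otimes\mathbb P)}\le\sqrt{2d/n}\int|r|\,|\mu|(dr)\longrightarrow0 .
$$
By monotone convergence, $\mathcal R_h$ lies between $h^2/(9e^2)$ and $17h^2/4$ times $\int\mathbb E|\bar e|^2$. Now use (10) and $18e^2<134$. ∎

### B.3 Proof of the Variance Bound (Theorem 3.3)

We show that
$$
\operatorname{TV}(k)\le18\,\mathcal B_1,\qquad \Lambda(k)\le51\,\mathcal B_1 .
$$
The theorem then follows from Theorems 3.1 and 3.2, since $\mathcal B_h\ge\mathcal B_1$. Assume $\mathcal B_1<\infty$. Write $\beta=\beta_1$, $G=(I+C)^{-1}$ and
$$
D=\mathbb E\sum_l\operatorname{Tr}[G\,\partial_lC\,G\,\partial_lC]\ge0 .
$$

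**Step 1: Bounding the dissipation.** Lemma A.1(b), applied to $F_0(c)=c/2-\log(1+c)$, gives
$$
\frac d{du}\mathbb E\operatorname{Tr}F_0(C)=\beta-D .
$$
We have $|F_0(c)|\le c/2$. We also have $F_0\le g_1$: indeed $F_0\le0$ on $[0,2]$, and $F_0(c)\le c/2-1\le g_1(c)$ for $c\ge2$. Hence
$$
\int_a^bD\le\mathcal B_1+\beta(a)+k(b)/2 .
$$
Let $b\to\infty$, and let $a\to-\infty$ along a sequence with $\beta(a)\to0$. This gives $\int_{\mathbb R}D\le\mathcal B_1$.

**Step 2: An equation for the slope.** Define
$$
F(c)=\frac{c(1-c)}{1+c},\qquad \phi(u)=\mathbb E\operatorname{Tr}F(C_u). \tag{17}
$$
Then $|\phi|\le k\le d$. The identity $2g_1-4F=2(c^2-c)$ gives
$$
k'=2\beta-4\phi. \tag{18}
$$
Here $f(C)=2G^2-I$, and $(f(C)+G)(C^2-C)=-g_1(C)(I+G)$. Lemma A.1(b) therefore yields
$$
\nu:=\phi'-2\phi=-2\,\mathbb E\operatorname{Tr}[g_1(C)(I+G)]+4\,\mathbb E\sum_l\operatorname{Tr}[G^2\partial_lC\,G\,\partial_lC].
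$$
Since $0\prec G\preceq I$, we get $|\nu|\le4\beta+4D$. By Step 1, $\int|\nu|\le8\mathcal B_1$.

Because $\phi$ is bounded, $\phi(u)=-\int_0^\infty e^{-2r}\nu(u+r)\,dr$. Thus $\int|\phi|\le4\mathcal B_1$, and (18) gives $\operatorname{TV}(k)\le18\mathcal B_1$.

**Step 3: Choosing $\psi$.** By (2) and (18), $j-\beta=k-2\phi$. Its derivative is $2\beta-8\phi-2\nu$, so its total variation is at most $50\mathcal B_1$. The function $\psi=(j-\beta)_+$ is admissible in (6) and satisfies $j-\psi\le\beta$. Hence $\Lambda(k)\le51\mathcal B_1$. ∎

### B.4 Proofs of the Local Bounds (Theorem 3.4 and Corollary 3.5)

*Proof of Theorem 3.4.* Write $K=K_{a,b}$. By (1),
$$
Y_b=e^{a-b}Y_a+\int_a^be^{v-b}z_v\,dv .
$$
Pair this with $z_a$. Equation (9) with $M=I$ gives $\mathbb E\langle z_a,Y_b\rangle=\mathbb E\operatorname{Tr}K$ and $\mathbb E\langle z_a,Y_a\rangle=d$. Since $\mathbb E|z_v|^2=d-k(v)$, polarization gives
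$$
2\,\mathbb E\operatorname{Tr}(I-K)=\int_a^be^{v-b}\big(k(a)+k(v)+\mathbb E|z_v-z_a|^2\big)\,dv. \tag{19}
$$

Let $e^{-\tau_i}$ be the singular values of $K$. By (8), $\tau_i\ge0$ and $\sum_i\tau_i=\int_a^b\operatorname{Tr}C_v\,dv$. Hence $\mathbb E\sum_i\tau_i=U$.

Horn's inequality (1950) states that the ordered logarithms of the singular values of a product are majorized by the sum of those of its factors. Their Euclidean norm is therefore subadditive. Approximating $K$ by products of matrices $e^{-C_v\Delta v}$ gives $|\tau|\le\int_a^b\|C_v\|\,dv$. Minkowski's inequality then gives $\mathbb E|\tau|^2\le V^2$.

The function $\chi(s)=(1-e^{-s})/s$ is convex and decreasing. Apply Jensen's inequality to the probability measure $U^{-1}\mathbb E\sum_i\tau_i\delta_{\tau_i}$:
$$
\mathbb E\operatorname{Tr}(I-K)\ge\mathbb E\sum_i\tau_i\chi(\tau_i)\ge U\chi(V^2/U).
$$
With (19), this is (7). For isotropic Gaussian data, $C_v$ is a deterministic multiple of $I$, and every inequality above is an equality. ∎

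*Proof of Corollary 3.5.* Since $\chi(s)\ge1-s/2$, the right side of (7) is at least
$$
\int_a^be^{v-b}\big(k(v)-k(a)\big)\,dv-V^2 .
$$
By (2), $e^{2u}k_n(u)$ is nondecreasing. So $\kappa$ has a version with one-sided limits, and $k_n/n\to\kappa$ at its continuity points.

Take $\ell$ small, such that $a=u_0-\ell^2$, $a'=u_0+\ell^2$ and $b=u_0+\ell$ are continuity points. By (2), as $\ell\to0$,
$$
\lim_n\frac1n\int_a^{a'}j_n=O(1),\qquad \lim_n\frac1n\int_{a'}^bj_n=o(1).
$$
Cauchy–Schwarz on each interval gives $\limsup_nV^2/n=o(\ell)$. After division by $n$, the right side of (7) is thus asymptotically at least $\ell\Delta-o(\ell)$. The left side of (7) is at most $\ell+\ell^2$ times the supremum in the statement. Divide by $\ell$ and let $\ell\to0$. ∎

### B.5 Construction of the Codes (Proposition 4.1)

Rescaling the data translates $u$, so we may take $b=0$. We use two published results.

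- **Channel coding** (Shannon, 1959). There are codebooks on the sphere of radius $\sqrt n$ in $\mathbb R^n$, of log-size $\frac n2\log(1+e^{-2a})-o(n)$, such that a uniform codeword $x$ can be recovered from $e^{-a}x+\varepsilon$ with error probability $o(1)$.
- **I-MMSE** (Guo et al., 2005). For finitely supported data and $y=e^{-a}x_0+\varepsilon$, we have $\int_a^\infty k=I(x_0;y)$ and $\int_{-\infty}^ak=H(x_0\mid y)$.

**The Distribution.** Take $N=\lfloor\exp(\frac n2(1-\log2)-n^{2/3})\rfloor$ blocks of $n$ coordinates each, with $n$ large. Choose one block $J$ uniformly, fill it with a uniform codeword, and set all other blocks to zero. The entropy is
$$
\tfrac n2\big(\log(1+e^{-2a})+1-\log2\big)+o(n)=n\int p_{a,0}+o(n). \tag{20}
$$

At $u=0$, block $J$ of the observation has squared norm $2n+O_P(\sqrt n)$. By the chi-square Chernoff bound, any given empty block has squared norm above $2n-n^{2/3}$ with probability at most
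$$
\exp\big(-\tfrac n2(1-\log2)+\tfrac12n^{2/3}\big).
$$
A union bound shows that $J$ can be recovered with error probability $o(1)$. Less noise cannot hurt, so the maximum a posteriori estimate $\widehat J$ errs with probability $o(1)$ uniformly in $u\le0$. At $u=a$, the whole of $x_0$ can therefore be recovered with error probability $o(1)$.

**The Variance Curve.** We always have $k_n(u)\le ne^{-2u}$. If $J$ were known, the linear estimator $c_0(u)y$ on block $J$ would estimate $e^{-u}x_0$ with squared error $nc_0(u)$. Replacing $J$ by $\widehat J$ in the conditional mean given $(y,J)$ adds at most $4ne^{-2u}\mathbb P(\widehat J\ne J)$. Hence $\limsup k_n/n\le p_{a,0}$ on $[a,\infty)$, and dominated convergence gives
$$
\int_a^\infty(k_n/n-p_{a,0})_+\to0 .
$$
Fano's inequality and (20) give $\int_{-\infty}^ak_n=o(n)$ and $\int_a^\infty k_n/n\to\int p_{a,0}$. Together these prove convergence in $L^1$.

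**The Defect.** The curve $k_n$ is integrable and has a bounded derivative, so it vanishes at both ends. By (18), $\mathcal B_1=2\int\phi$. Outside $[a,0]$ we use $\phi\le k_n$, which contributes at most $n+o(n)$ to $\mathcal B_1$.

For $u\in[a,0]$, let $\Pi$ be the projection onto block $\widehat J$. The function $F$ in (17) satisfies both $F(c)\le(1-c)/2$ and $F(c)\le c$. Therefore
$$
\operatorname{Tr}F(C)\le\tfrac12\operatorname{Tr}[\Pi(I-C)]+\operatorname{Tr}[\Pi^\perp C]=\tfrac12(n-\operatorname{Tr}C)+\tfrac32\operatorname{Tr}[\Pi^\perp C].
$$
Since $\Pi$ is a function of $y$,
$$
\mathbb E\operatorname{Tr}[\Pi^\perp C]\le e^{-2u}\,\mathbb E|\Pi^\perp x_0|^2=ne^{-2u}\,\mathbb P(\widehat J\ne J)=o(n).
$$
So $[a,0]$ contributes at most $n\int_a^0(1-c_0)+o(n)$. Finally, $\int_{-\infty}^0(1-c_0)=\frac12\log2$.

**The Error When $a=b=0$.** We have $|X_{-\infty}|^2=n$, while the posterior mean satisfies $\mathbb E|\widehat X|^2=n-e^{2u}k_n(u)$. For $u>0$ this is $o(n)$, by the $L^1$ convergence and the monotonicity of $e^{2u}k_n$. Hence $\mathbb E|e_\infty(u)|^2/n\to e^{-2u}$ for $u>0$. Fatou's lemma gives $\liminf\mathcal R_\infty/n\ge\frac12$. ∎

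### B.6 Proof of Optimality (Theorem 4.2)

**(a)** By Theorem 3.3, it suffices to show that $\Lambda(k)\le\liminf\Lambda(k_n)/n$. Pass to a subsequence that attains this lower limit, which we may assume finite. Choose nearly optimal $\psi_n$ in (6).

The nonnegative functions $j_n/n$ converge to $j$ as distributions. So the functions $\psi_n/n$ are bounded in $L^1_{\rm loc}$, and they are also bounded in total variation. By Helly's theorem, a subsequence converges in $L^1_{\rm loc}$ to some $\psi$ with $0\le\psi\le j$. Both terms in (6) are lower semicontinuous under this convergence, which proves (a).

**Superposition.** The quantities $k$, $\mathcal B_1$ and $\mathcal R_\infty$ are additive under products of distributions. Taking products of the examples in Proposition 4.1, with block lengths $\lfloor w_in\rfloor$, reproduces any finite sum $\sum_iw_ip_{a_i,b_i}$ with $w_i>0$.

Now suppose that $k=\int p_{a,b}\,\pi(da,db)$ for a finite positive measure $\pi$ of mass $|\pi|$. This is a Bochner integral in $L^1$, so it is a limit of such finite sums with $\sum w_i\le|\pi|$. Theorem 3.1 and a diagonal argument then give a finitely supported sequence that reproduces $k$ and satisfies
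$$
\limsup_n\mathcal R_\infty(q_n)/n\le13.5\,|\pi|. \tag{21}
$$
If $\pi$ is supported on $\{a=b\}$, the last part of Proposition 4.1 lets us also require $\liminf\mathcal R_\infty(q_n)/n\ge\int k$.

**(c)** Solving (2) gives
$$
k=\int p_{v,v}\,2j(v)\,dv. \tag{22}
$$
This representation is supported on $\{a=b\}$ and has mass $2\mathcal A(k)<\infty$, so (c) follows.

**(b)** We replace part of (22) by curves $p_{a,b}$ with $a<b$, which cover more area for the same mass. We have $p_{a,b}=\int p_{v,v}\,\mu_{a,b}(dv)$, where
$$
\mu_{a,b}=p_{a,b}'+2p_{a,b}=c_b(a)\,\delta_a+2c_b^2\,\mathbf 1_{(a,b)}+\tfrac12\delta_b .
$$
This measure is at most $\delta_a+\delta_b+2\cdot\mathbf 1_{(a,b)}$. Its mass is $1+\log\frac{1+e^{2(b-a)}}2\ge2(b-a)$.

For an interval $I=(l,r)$ of length $L$, let $\pi_I$ be the image of the measure $2e^{-2\theta}d\theta$ on $[0,L/2]$ under $\theta\mapsto(l+\theta,r-\theta)$. Then $|\pi_I|\le1$. The measure $\int\mu_{a,b}\,d\pi_I$ is carried by $I$. At distance $s$ from the nearer endpoint, its density is at most
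$$
2e^{-2s}+2(1-e^{-2s})=2 .
$$
Its mass is at least $\int_0^\infty2(L-2\theta)\,2e^{-2\theta}\,d\theta=2(L-1)$.

Let $\psi$ be admissible in (6). It is integrable because $\psi\le j$. By the coarea formula, for almost every $s>0$ the set $\{\psi>s\}$ is, up to a null set, a union of $N(s)<\infty$ disjoint bounded intervals, and $\int_0^\infty N(s)\,ds=\frac12\operatorname{TV}(\psi)$. Sum $\pi_I$ over these intervals and integrate in $s$. This gives a measure $\pi_1$ which, with $\mu_1=\int\mu_{a,b}\,d\pi_1$, satisfies
$$
|\pi_1|\le\tfrac12\operatorname{TV}(\psi),\qquad \mu_1\le2\psi\le2j,\qquad |\mu_1|\ge2\int\psi-\operatorname{TV}(\psi).
$$
Place the positive measure $2j-\mu_1$ on the diagonal $\{a=b\}$, and add it to $\pi_1$. By (22), the resulting measure $\pi$ represents $k$, and
$$
|\pi|\le2\int(j-\psi)+\tfrac32\operatorname{TV}(\psi).
$$
Insert this into (21), let $\psi$ run through a minimizing sequence for (6), and diagonalize once more. This gives $\limsup\mathcal R_\infty(q_n)/n\le27\,\Lambda(k)$. ∎
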